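# A Sharp Privacy Threshold for Distributionally-Robust Optimization with Max-Norm Exponential Noise on Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs with bounded losses whose uncertainty lies in a finite set $\Xi\subset\mathbb Z^m$, $m\ge3$, and is observed through the exponential mechanism with the maximum norm. Let $t$ be the privacy budget divided by twice the diameter of $\Xi$. Farokhi's consistency guarantee for total-variation distributionally-robust optimization asks for $t>\ln|\Xi|$. We determine the sharp condition that works for all $\Xi$. There is an explicit number $t_m$, with $t_3=\ln(3+2\sqrt2)$, such that the method is consistent whenever $t\ge t_m$. For each fixed $t>t_m$, its error with $N$ samples is $\mathcal O(\sqrt{|\Xi|/N})$, uniformly in $\Xi$. For every fixed $t<t_m$, we construct sets of every large size on which any method needs $\exp(\Omega(|\Xi|))$ samples. These sets are irregular. On full cubes, there are values of $t$ arbitrarily close to $t_m$ at which no method is consistent for all bounded losses.

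## I. Introduction

We study the stochastic program $\inf_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$, where $\xi$ is a record of $m$ integer-coded attributes with values in a finite set $\Xi$. The distribution $\mathbb P$ is unknown, and each sample is privatized before the decision maker sees it.

Distributionally-robust optimization minimizes the largest expected loss over the distributions that fit the data [2]. Versions for noisy data were developed by Van Parys [3], Farokhi [1], and Hsieh and Gan [4]. Farokhi pulls a total variation ball back through the noise distribution and proves consistency when the noise is uniformly diagonally dominant. For the exponential mechanism [5] with budget $\epsilon$, the resulting condition in [1] reads
$$t:=\frac{\epsilon}{2\,\mathrm{diam}(\Xi)}>\ln|\Xi| .$$
The experiments in [1] succeed at much smaller budgets, and the importance of the assumption is left open there.

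It is known that a singular noise matrix prevents consistent estimation [6]. For the exponential mechanism, the relevant matrix is $(e^{-t\|\xi-\xi'\|})$, which also defines the magnitude of a metric space [7]. It is positive definite for all $t$ exactly when the metric has negative type, by a theorem of Schoenberg as sharpened by Meckes [8, Theorem 3.3]. This covers the Euclidean and $\ell_1$ norms but fails for the maximum norm in three or more dimensions. Small metric spaces that are singular at one scale appear in [7, Example 2.2.7], where the first such example is credited to Tao. These results do not locate the threshold on the lattice. They also leave open whether the trouble is confined to a few exceptional budgets.

We settle both questions for the maximum norm and $m\ge3$. The sample complexity, in the worst case over $\Xi$, changes at an explicit value $t_m$.

- For $t>t_m$, the method of [1] reaches any fixed accuracy with $\mathcal O(|\Xi|)$ samples. At $t=t_m$, polynomially many samples suffice (Theorem 1).
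- For *every* $t<t_m$, there are sets $\Xi$ on which any method needs $\exp(\Omega(|\Xi|))$ samples (Theorem 2 and Corollary IV.1). This includes rational $t$, where the noise matrix is invertible on every $\Xi$.

To our knowledge, neither the threshold nor the exponential lower bound was known. The upper bound uses Gegenbauer's product formula and an argument of Combes and Thomas [9]. For the lower bound, we build a tube of lattice points that carries a wave erased by the noise. We then remove points at positions matched to the phase of the wave, which forces it to decay exponentially. The idea of phase-matched perturbations comes from the theory of embedded eigenvalues [10], [11].

Section II states the problem. Section III proves the upper bounds and Section IV the lower bounds. Section V returns to the regression example of [1], and Section VI concludes. Technical lemmas are in the appendix.

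### Notation

Throughout, $m\ge3$, $\|\cdot\|$ is the maximum norm, and $[n]=\{1,\dots,n\}$. A box is a product of finite integer intervals. The distributions on $\Xi$ form the set $\Delta(\Xi)$, and $\mathrm d_{\rm TV}$ is half the $\ell_1$ distance. The transform of a sequence is $\hat s(\omega)=\sum_js_je^{-\mathrm ij\omega}$. The Dirichlet kernel is
$$D_r(\omega)=\sum_{|j|\le r}e^{\mathrm ij\omega}=\frac{\sin((2r+1)\omega/2)}{\sin(\omega/2)}.$$
Positive constants $c,C$ depend only on $m$ and $t$, and may change from line to line.

## II. Data-Driven Programming with Privatized Samples

Let $\Xi\subset\mathbb Z^m$ be finite, let $|h|\le L$, and put $J^\star=\inf_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$. With $q=e^{-t}$, the mechanism of [1, Proposition 1] is
$$\mathbb O(\xi'|\xi)=\frac{q^{\|\xi-\xi'\|}}{Z(\xi)},\qquad Z(\xi)=\sum_{\xi'\in\Xi}q^{\|\xi-\xi'\|}.$$
It is $\epsilon$-locally differentially private for $\epsilon=2t\,\mathrm{diam}(\Xi)$. We observe $N$ independent samples from $\mathbb O\star\mathbb P=\sum_\xi\mathbb O(\cdot|\xi)\mathbb P(\xi)$, with empirical distribution $\hat{\mathbb P}'_N$. The method of [1] computes
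$$\hat J=\inf_{x\in\mathbb X}\ \sup\big\{\mathbb E^{\mathbb Q}[h(x,\xi)]:\mathbb Q\in\Delta(\Xi),\ \mathrm d_{\rm TV}(\mathbb O\star\mathbb Q,\hat{\mathbb P}'_N)\le\varepsilon_N\big\},$$
where $\varepsilon_N=\sqrt{\max\{|\Xi|,2\ln(2/\alpha)\}/N}$. Its accuracy is controlled by the amplification factor
$$A(\Xi,t)=\sup_{\mathbb P\ne\mathbb Q}\frac{\mathrm d_{\rm TV}(\mathbb P,\mathbb Q)}{\mathrm d_{\rm TV}(\mathbb O\star\mathbb P,\mathbb O\star\mathbb Q)}.$$

Indeed, the ambiguity set contains $\mathbb P$ with probability at least $1-\alpha$ [1, Section III]. On that event, all its members lie within $2A\varepsilon_N$ of $\mathbb P$, so
$$J^\star\le\hat J\le J^\star+4LA(\Xi,t)\,\varepsilon_N. \tag{1}$$
On the same event, $\hat J$ bounds the out-of-sample loss of any optimizer. If $A<\infty$, taking $\alpha=N^{-2}$ gives $\hat J\to J^\star$ almost surely.

Write $K_\Xi=(q^{\|\xi-\xi'\|})_{\xi,\xi'\in\Xi}$.

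**Lemma II.1.** *(a) $A(\Xi,t)\le C\|K_\Xi^{-1}\|_{1\to1}$.*

*(b) Suppose that $\|K_\Xi\psi\|_1\le\delta\|\psi\|_1$ for some real $\psi\ne0$ and $\delta<1$. Then there are $\mathbb P_\pm\in\Delta(\Xi)$ with disjoint supports and $\mathrm d_{\rm TV}(\mathbb O\star\mathbb P_+,\mathbb O\star\mathbb P_-)\le2\delta$.*

*Proof.* We have $\mathbb O\star\mu=K_\Xi(\mu/Z)$ and $1\le Z\le C$, which gives (a). For (b), scale $\mu=Z\psi$ so that $\|\mu\|_1=2$. Then $\|\mathbb O\star\mu\|_1\le2\delta$. Since $\mathbb O$ preserves total mass, the positive and negative parts of $\mu$ have masses $1\pm\eta$ with $|\eta|\le\delta$. Normalize them to obtain $\mathbb P_\pm$. The claim follows from $\mathbb P_+-\mathbb P_-=\mu-\eta(\mathbb P_++\mathbb P_-)$. ∎

**Remark II.1 (Choice of Norm).** The norm is not named in [1]. The bound $64.17$ reported there equals $2\cdot6\cdot\ln210$, and $6$ is the max-norm diameter of its grid. (The stated $5\times5\times7$ grid would give $61.98$.) This suggested the maximum norm, but our theorems do not depend on that reading.

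## III. Stability Bounds Above the Threshold

Define
$$T_a(q)=\sum_{r\ge0}(-q)^r(2r+1)^a .$$
Let $q_m$ be the smallest positive zero of $T_{m-1}$, and let $t_m=-\ln q_m$. For example, $T_2(q)=(1-6q+q^2)/(1+q)^3$, so
$$t_3=\ln(3+2\sqrt2)\approx1.763 .$$
Lemma A.1 shows that $0.9(3^{m-1}-m)\le e^{t_m}\le3^{m-1}-m$.

**Theorem 1.** *Let $\Xi\subset\mathbb Z^m$ be finite. If $t>t_m$, then $A(\Xi,t)\le C$. If $t=t_m$, then $K_\Xi$ is positive definite and $A(\Xi,t)\le C|\Xi|^{1/2+2/m}$.*

*Proof.* Since $q^{\|\xi\|}=(1-q)\sum_{r\ge0}q^r\mathbf 1\{\|\xi\|\le r\}$, the kernel has transform
$$F(\omega)=(1-q)\sum_{r\ge0}q^r\prod_{j=1}^mD_r(\omega_j). \tag{2}$$
For $\psi$ supported on $\Xi$, the form $\psi^\top K_\Xi\psi$ is the mean of $F|\hat\psi|^2$ over the torus.

Let $t>t_m$. Lemma A.1(b) gives $K_\Xi\succeq\lambda I$ with $\lambda=\min F>0$. Fix $\xi_0\in\Xi$ and let $W=\mathrm{diag}(e^{\delta\|\xi-\xi_0\|})$. Bounding row and column sums gives
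$$\|WK_\Xi W^{-1}-K_\Xi\|_{2\to2}\le\sum_{\xi\in\mathbb Z^m}q^{\|\xi\|}(e^{\delta\|\xi\|}-1)\le\lambda/2$$
for some $\delta=\delta(m,t)>0$. Hence $|K_\Xi^{-1}(\xi,\xi_0)|\le(2/\lambda)e^{-\delta\|\xi-\xi_0\|}$. Sum over $\xi$ and apply Lemma II.1(a).

Let $t=t_m$, $k=|\Xi|$ and $\|\psi\|_2=1$, so that $|\hat\psi|^2\le k$. By Lemma A.1(c), $F\ge0$, and $F\ge ck^{-2/m}$ outside a set of normalized measure $1/(2k)$. That set carries at most half the mass of $|\hat\psi|^2$. Thus $K_\Xi\succeq ck^{-2/m}I$. Finally, $\|K_\Xi^{-1}\|_{1\to1}\le\sqrt k\,\|K_\Xi^{-1}\|_{2\to2}$. ∎

**Remark III.1 (Diagonal Dominance).** Ordinary diagonal dominance on the lattice also gives a condition that does not involve $|\Xi|$. For $m=3$, it requires about $t>3.39$, nearly twice $t_3$.

## IV. Worst-Case Uncertainty Sets

We build the hard sets from lines parallel to the first axis. Two such lines at distance $d$ interact through the transform
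$$H_d(\omega)=\sum_{j\in\mathbb Z}q^{\max\{|j|,d\}}e^{-\mathrm ij\omega}=(1-q)\sum_{r\ge d}q^rD_r(\omega)=\frac{(1-q)q^d\big(D_d(\omega)-qD_{d-1}(\omega)\big)}{1-2q\cos\omega+q^2}, \tag{3}$$
where $D_{-1}=-1$. For a box $R\subset\mathbb Z^{m-1}$ and a lattice point $y\notin R$, put
$$M=(H_{\|y'-y''\|})_{y',y''\in R},\qquad\kappa=(H_{\|y-y'\|})_{y'\in R},\qquad\sigma=H_0-\kappa^\top M^{-1}\kappa. \tag{4}$$
These functions are rational in $e^{\mathrm i\omega}$, even in $\omega$, and real for real $\omega$. The Schur complement $\sigma$ describes the line $\mathbb Z\times\{y\}$ after the tube $\mathbb Z\times R$ is eliminated.

**Theorem 2.** *For every $t\in(0,t_m)$, there is $c>0$ with the following property. For every sufficiently large $k$, there are $\Xi\subset\mathbb Z^m$ with $|\Xi|=k$ and $\mathbb P_\pm\in\Delta(\Xi)$ with disjoint supports such that*
$$\mathrm d_{\rm TV}(\mathbb O\star\mathbb P_+,\mathbb O\star\mathbb P_-)\le e^{-ck}.$$

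*Proof.* Take $R$ from Lemma A.2 and $y$ from Lemma A.4. Lemma A.5 provides nonzero, real, exponentially decaying sequences $u$ and $s$ with disjoint supports and $\hat s=\sigma\hat u$.

We first cancel the real poles of $M^{-1}$. Let $\nu_1,\dots,\nu_b$ be the zeros of $\det M$ in $[0,2\pi)$, with multiplicity. Lemma A.2 shows that $1\le b<\infty$. For a large integer $n$, put
$$P_n(\omega)=\prod_{a=1}^b\big(e^{-\mathrm in\omega}-e^{-\mathrm in\nu_a}\big).$$
This is a monic polynomial in $e^{-\mathrm in\omega}$ with bounded coefficients. They are real because $\det M$ is even.

Let $u'$ and $s'$ have transforms $P_n\hat u$ and $P_n\hat s$. They are the same linear combination of translates of $u$ and of $s$, by $0,n,\dots,bn$. At any position, all translates except the nearest contribute $\mathcal O(e^{-cn})$. Since $u$ and $s$ have disjoint supports,
$$\min\{|u'_j|,|s'_j|\}\le Ce^{-cn}\ \text{ for all }j,\qquad\max_j|u'_j|\ge c. \tag{5}$$

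Let $\Lambda=\mathbb Z\times(R\cup\{y\})$. Define $\psi$ on $\Lambda$ to equal $u'$ on $\mathbb Z\times\{y\}$ and to have transform $-M^{-1}\kappa P_n\hat u$ on $\mathbb Z\times R$. By (4), $K_\Lambda\psi$ vanishes on $\mathbb Z\times R$ and equals $s'$ on $\mathbb Z\times\{y\}$.

The transform of $\psi$ is analytic on a strip $|\mathrm{Im}\,\omega|\le\eta$ that does not depend on $n$. On the boundary of the strip, it is at most $Ce^{\eta bn}$. Therefore
$$|\psi(j,\cdot)|\le Ce^{\eta(bn-|j|)}. \tag{6}$$

Let $\Xi$ consist of the points of $\Lambda$ with $|j|\le2bn$, except the points $(j,y)$ at which $|u'_j|<|s'_j|$. This set has at most $C_0n$ points for a constant $C_0$. Take $n=\lfloor k/C_0\rfloor$, and add further points of $\mathbb Z\times R$ until $|\Xi|=k$.

By (5) and (6), the part of $\psi$ outside $\Xi$ has $\ell_1$ norm at most $Cne^{-cn}$. The same bound holds for $K_\Lambda\psi$ on $\Xi$. Thus $\|K_\Xi(\psi|_\Xi)\|_1\le Cne^{-cn}$, while $\|\psi|_\Xi\|_1\ge c$. Lemma II.1(b) completes the proof. ∎

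**Corollary IV.1 (Lower Bound for Every Method).** *In the setting of Theorem 2, let $\mathbb X=[-1,1]$ and $h(x,\xi)=x\ell(\xi)$, where $\ell=1$ on the support of $\mathbb P_+$ and $\ell=-1$ elsewhere. Let $\hat x$ be any decision rule, possibly randomized, that uses $N\le e^{ck}/3$ noisy samples. Then, for some $\mathbb P\in\{\mathbb P_+,\mathbb P_-\}$,*
$$\mathbb E^{\mathbb P}[h(\hat x,\xi)]\ge J^\star+1\quad\text{with probability at least }1/3.$$

*Proof.* Both programs have $J^\star=-1$. The excess loss is at least one if $\hat x\ge0$ under $\mathbb P_+$, or if $\hat x\le0$ under $\mathbb P_-$. The two laws of the dataset are within total variation distance $Ne^{-ck}\le1/3$. Hence the probabilities of these two events sum to at least $2/3$. ∎

A single noiseless sample would distinguish the two distributions. For full grids, we prove the following.

**Proposition 1 (Cubes).** *For every $t\in(0,t_m]$ and $n\ge2$, we have $A([n]^m,t)\ge cn$. For every $t<t_m$ and all large $n$, there is $t'\in(t,t_m)$ at which two distributions on $[n]^m$ with disjoint supports have the same noisy distribution.*

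*Proof.* The function $F$ has a zero $\omega$. At $t_m$, take $\omega=(\pi,0,\dots,0)$. Below $t_m$, Lemma A.2 shows that $F$ takes a negative value, while $F(0)>0$.

Convolution with the kernel on $\mathbb Z^m$ annihilates $\cos(\omega\cdot\xi)$ and $\sin(\omega\cdot\xi)$. One of these has a restriction $\psi$ to $[n]^m$ with $\|\psi\|_1\ge n^m/2$. Also,
$$\|K_{[n]^m}\psi\|_1\le\sum_{\xi\in[n]^m}\sum_{\xi'\notin[n]^m}q^{\|\xi-\xi'\|}\le Cn^{m-1}.$$
Lemma II.1(b) and $A\ge1$ give the first claim.

For $t<t_m$, Lemma A.2 shows that $K_{[n]^m}$ has a negative eigenvalue when $n$ is large. It is positive definite at $t_m$, so it is singular at some $t'$ in between. Apply Lemma II.1(b) with $\delta=0$. ∎

## V. Numerical Example

The regression experiment in [1] has $m=3$ and max-norm diameter $6$. For the maximum norm, Theorem 1 gives consistency for bounded losses whenever
$$\epsilon\ge12\ln(3+2\sqrt2)\approx21.153,$$
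compared with the reported $64.17$.

The least-squares loss $h(x,\xi)=(\xi_3-x_1\xi_1-x_2\xi_2-x_3)^2$ of that experiment can itself be affected. Take $\Xi=[3]\times[2]\times[2]$. Let $\mathbb U_0$ be uniform on $\{\xi_1=2\}$, and let $\mathbb U_1$ be uniform on $\{\xi_1\ne2\}$. By symmetry, their noisy distributions are determined by the masses they give to $\{\xi_1=2\}$, which are
$$\frac{1+3q}{1+11q}\qquad\text{and}\qquad\frac{4q}{1+7q+4q^2}.$$
These agree when $(1-q)(1+7q-12q^2)=0$. The root in $(0,1)$ is $q=(7+\sqrt{97})/24$, which corresponds to $\epsilon\approx1.415$.

Mix each $\mathbb U_i$ in equal parts with the uniform distribution on $\{(1,1,1),(1,2,1),(3,1,2),(3,2,2)\}$. In both mixtures, $\xi_2$ is independent of $(\xi_1,\xi_3)$, and $\mathrm{Var}(\xi_3)=\mathrm{Cov}(\xi_1,\xi_3)=1/4$. The variances of $\xi_1$ are $1/2$ and $1$. The optimal slopes are therefore $1/2$ and $1/4$, and the optimal values are $1/8$ and $3/16$. The noisy data have the same law, so no method is consistent for both.

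The $5\times5\times7$ grid contains this example. By the continuity argument in Proposition 1, its noise matrix is singular at some budget between $4.24$ and $21.16$.

**Remark V.1 (Rational Budgets).** The determinant of $K_\Xi$ is an integer polynomial in $q$ with constant term one. For rational $\epsilon>0$, the number $q$ is transcendental, so $K_\Xi$ is invertible. This agrees with the consistency observed in [1] at $\epsilon=3$ and $\epsilon=10$. Theorem 2 shows that invertibility can coexist with an exponential sample requirement.

## VI. Conclusions and Future Work

For the max-norm exponential mechanism on subsets of $\mathbb Z^m$, the condition $t>\ln|\Xi|$ can be replaced by $t\ge t_m$. At any smaller $t$, no method has a subexponential sample bound that is valid for all uncertainty sets.

Our hard sets depend on $t$, and we have not estimated the constant in the exponent. We also do not prove a matching upper bound at nonsingular values of $t$. The true growth rate on full cubes at a typical $t<t_m$ remains open.

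## Appendix: Useful Lemmas

**Lemma A.1.** *(a) The number $q_m$ is a simple zero of $T_{m-1}$, and $0.9(3^{m-1}-m)\le1/q_m\le3^{m-1}-m$.*

*(b) If $q<q_m$, then $\min F>0$.*

*(c) If $q=q_m$, then $F\ge0$, and $\{F\le\lambda\}$ has measure at most $C\lambda^{m/2}$.*

*Proof.* The Eulerian polynomials of type B have only real, negative zeros [12]. That is,
$$\sum_{r\ge0}(2r+1)^{m-1}z^r=\frac{\prod_{j=1}^{m-1}(1+\beta_jz)}{(1-z)^m},\qquad\beta_1\ge\dots\ge\beta_{m-1}>0. \tag{7}$$
Thus $q_m=1/\beta_1$. Comparing coefficients gives
$$S_1:=\sum_j\beta_j=3^{m-1}-m,\qquad S_2:=\sum_{j<j'}\beta_j\beta_{j'}=5^{m-1}-m3^{m-1}+\tbinom m2.$$
For $m=3,4,5,6$, the pairs $(S_1,S_2)$ are $(6,1)$, $(23,23)$, $(76,230)$ and $(237,1682)$. For $m\ge7$, use $S_2\le5^{m-1}$. In all cases $20S_2\le S_1^2$. Hence $\beta_1\ge\sum_j\beta_j^2/S_1\ge0.9S_1$, which proves (a).

Gegenbauer's product formula states that
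$$D_r(\omega)D_r(\omega')=(2r+1)\,\mathbb E D_r(\Theta),$$
where $\cos(\Theta/2)$ is uniform between $\cos\frac{\omega+\omega'}2$ and $\cos\frac{\omega-\omega'}2$. It follows by integrating $\sin((2r+1)\theta)$ between $\frac{\omega-\omega'}2$ and $\frac{\omega+\omega'}2$. Iterating gives a random angle $\Theta\in[0,\pi]$, whose law does not depend on $r$, such that
$$\prod_{j=1}^mD_r(\omega_j)=(2r+1)^{m-1}\mathbb ED_r(\Theta). \tag{8}$$
Therefore $F(\omega)=(1-q)\mathbb EG(\Theta)$, where $G(\theta)=\sum_rq^r(2r+1)^{m-1}D_r(\theta)$.

Let $q\le q_m$, $0<\theta<\pi$ and $z=qe^{\mathrm i\theta}$. Then $G(\theta)\sin(\theta/2)$ is the imaginary part of $e^{\mathrm i\theta/2}$ times (7). This product has argument
$$\phi=\theta/2+\sum_j\arg(1+\beta_jz)+m\arg\frac1{1-z}.$$
All terms are nonnegative, and $\arg(1+\beta_1z)\le\theta/2$ because $\beta_1q\le1$. For the other terms, use $|\arg(1\pm\rho e^{\mathrm i\theta})|\le\rho(\pi-\theta)/(1-\rho)$ for $\rho<1$, together with
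$$\sum_{j\ge2}\frac{\beta_j}{\beta_1-\beta_j}+\frac m{\beta_1-1}\le\frac18+\frac3{4.4}<\frac56 .$$
It follows that $\theta/2\le\phi\le\pi-(\pi-\theta)/6$. Consequently,
$$G(\theta)\ge c\,(\pi-\theta)\,|1+\beta_1z|.$$
If $q<q_m$, then also $G(0)>0$ and $G(\pi)=T_{m-1}(q)>0$. This proves (b).

If $q=q_m$, the bound gives $G(\theta)\ge c(1+D_1(\theta))$. By (8) with $r=1$,
$$F(\omega)\ge c\Big(1+3\prod_{j=1}^m\frac{1+2\cos\omega_j}3\Big).$$
Each factor lies in $[-1/3,1]$. The right side vanishes only at the permutations of $(\pi,0,\dots,0)$, and its Hessian is positive definite there. This proves (c). ∎

**Lemma A.2.** *If $0<t<t_m$, there is a box $R\subset\mathbb Z^{m-1}$ such that $M(\omega)$ is positive definite at one real frequency and has a negative eigenvalue at another.*

*Proof.* Choose $\omega_*$ with $1+2\cos\omega_*=q$, so that $H_1(\omega_*)=0$. By (3) and the recurrence $D_{d+1}+D_{d-1}=2\cos\omega\,D_d$,
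$$\frac{H_d(\omega_*)}{H_0(\omega_*)}=-q^d\,\frac{\sin((d-1)\omega_*)}{\sin\omega_*},\qquad\frac1{|\sin\omega_*|}<1.16 .$$
Suppose that each point of a set $S$ has at most $n_d$ points of $S$ at distance $d$, for $d\ge2$. By diagonal dominance, $M(\omega_*)$ is positive definite for every $R\subset S$ if
$$\Gamma:=n_2q^2+1.16\sum_{d\ge3}n_dq^d<1.$$

We choose $S$ from the following table, where $a\ge3$. The last column is evaluated at the right end of the range.

| $S$ | Range of $q$ | $n_d$ | Bound on $\Gamma$ |
|---|---|---|---|
| $[2]^2$ | $(1/3,1)$ | $0$ | $0$ |
| $\mathbb Z\times[2]$ | $[1/4,1/3]$ | $4$ | $0.71$ |
| $\mathbb Z\times[3]$ | $(1/5,1/4]$ | $9$ if $d=2$, else $6$ | $0.71$ |
| $\mathbb Z^2$ | $(q_3,1/5]$ | $8d$ | $0.95$ |
| $[2]^3$ | $(1/7,q_3]$ | $0$ | $0$ |
| $\mathbb Z^2\times[2]$ | $[1/12,1/7]$ | $16d$ | $0.86$ |
| $\mathbb Z^3$ | $(q_4,1/12]$ | $24d^2+2$ | $0.86$ |
| $\mathbb Z^a\times[2]$ | $[\frac34 3^{-a},q_{a+1}]$ | $2(2d+1)^a$ | $0.72$ |
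| $\mathbb Z^{a+1}$ | $(q_{a+2},\frac34 3^{-a}]$ | $(2d+1)^{a+1}$ | $0.55$ |

In the eighth row, we use $q_{a+1}\le\frac43 3^{-a}$ from Lemma A.1(a). In the last two rows, every term of the bound decreases with $a$, so it suffices to evaluate $a=3$. The rows of dimension at most $m-1$ cover $(q_m,1)$. Unused coordinates are set to zero.

It remains to find a box in $S$ with a negative eigenvalue. For a real vector $w$, let $\tau_r=\sum_{\|y-y'\|\le r}w_yw_{y'}$. For $0<\omega<2\pi$, the form $w^\top M(\omega)w$ has the sign of
$$\mathrm{Im}\sum_{r\ge0}\tau_rz^{2r+1},\qquad z=\sqrt q\,e^{\mathrm i\omega/2}.$$
This function is harmonic and vanishes for real $z$. By the minimum principle on a half-disc, a negative value at one $q$ forces a negative value at every larger $q$. It therefore suffices to test each range at its left end, or just above it if that end is open.

Take $\omega=\pi$ and write $S=\mathbb Z^a\times S_0$ with $S_0$ finite, now allowing any $a\ge0$. Let $w$ be the product of the indicator of $[n]^a$ and a vector $w_0$ on $S_0$. As $n\to\infty$,
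$$n^{-a}w^\top M(\pi)w\to(1-q)\sum_r(-q)^r(2r+1)^a\tau_r(w_0).$$
For $S_0=[2]^b$ and $w_0\equiv1$, the limit is negative exactly when $T_a(q)<1-2^{-b}$. This holds in the required cases:

- For $a=0$, it holds whenever $q>1/(2^b-1)$.
- For $b=0$, it holds just above $q_{a+1}$ by Lemma A.1(a).
- For $b=1$, we have $T_1(1/4)=12/25$. For $a\ge2$, the alternating series gives $T_a(\frac34 3^{-a})\le\frac14+\frac9{16}(\frac59)^a<\frac12$.

For $S=\mathbb Z\times[3]$, take $w_0=(5,8,5)$. The sum equals $324(1-q)/(1+q)^2-210+150q$. It vanishes at $q=1/5$ and has negative derivative there. ∎

**Lemma A.3.** *Let $R$ be a box, let $\omega_0$ be real, and let $M(\omega_0)w=0$ with $w\ne0$. Define $\varphi(y)=\sum_{y'\in R}H_{\|y-y'\|}(\omega_0)w_{y'}$ on $\mathbb Z^{m-1}$. Then there are $y_0$ and $v\in\{\pm1\}^{m-1}$ such that $\varphi(y_0+rv)\ne0$ for infinitely many integers $r>0$.*

*Proof.* Suppose not, and extend $w$ by zero. For $z\in(\mathbb Z+\frac12)^{m-1}$, define the mixed difference
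$$\partial\varphi(z)=\sum_{v\in\{\pm1\}^{m-1}}\Big(\prod_jv_j\Big)\varphi(z-v/2).$$
The mixed difference of the indicator of a cube is supported on its corners. Hence (3) gives
$$\partial\varphi(z)=(1-q)\sum_v\Big(\prod_jv_j\Big)\Psi_v(z),\qquad\Psi_v(z)=\sum_{r\ge0}q^rD_r(\omega_0)\,w_{z-(r+1/2)v}.$$

Let $z\notin\mathrm{conv}R$ and suppose that $\Psi_v(z)\ne0$. The ray from $z$ in direction $-v$ meets $R$, so the ray in direction $v$ misses $\mathrm{conv}R$. For $n\ge0$, it follows that
$$q^{-n}\Psi_v(z+nv)=\sum_{r\ge0}q^rD_{r+n}(\omega_0)\,w_{z-(r+1/2)v}.$$
This sequence satisfies the reversible recurrence $x_{n+1}+x_{n-1}=2\cos\omega_0\,x_n$, so it is nonzero infinitely often. For large $n$, we have $\Psi_{v'}(z+nv)=0$ for every $v'\ne v$. Thus $\partial\varphi(z+nv)\ne0$ infinitely often, contrary to our supposition.

Hence $\partial\varphi=0$ outside $\mathrm{conv}R$. Every $y\notin R$ is the vertex of an orthant that misses $\mathrm{conv}R$. Since $\varphi$ decays exponentially, summing $\partial\varphi$ over that orthant gives $\varphi(y)=0$. Also, $\varphi=0$ on $R$ by assumption.

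Taking transforms gives $F(\omega_0,\cdot)\,\hat w\equiv0$. This is impossible, because $\hat w\ne0$ almost everywhere and $F(\omega_0,\cdot)$ has mean $H_0(\omega_0)>0$. ∎

**Lemma A.4.** *Let $R$ be as in Lemma A.2. There is $y\notin R$ such that $\sigma$ in (4) has the following properties.*

1. *Its real zeros are simple. Modulo $2\pi$, they are $\pm\omega_1,\dots,\pm\omega_p$ with $p\ge1$, where $\rho_l:=1/\sigma'(\omega_l)>0$ and $\sum_l\rho_l\le1/(20p^2)$.*
2. *No sum of four of $\omega_1,\dots,\omega_p$, with repetitions allowed, lies in $2\pi\mathbb Z$.*
3. *The following function, which is analytic near the real line, has mean at least one:*
$$f(\omega)=\frac1{\sigma(\omega)}-\sum_{l=1}^p\frac{\rho_l}2\Big(\cot\frac{\omega-\omega_l}2-\cot\frac{\omega+\omega_l}2\Big).$$

*Proof.* Let $I$ be a maximal open interval on which $M$ is positive definite, and let $\omega_0$ be an endpoint. Take a real $w\ne0$ with $M(\omega_0)w=0$, and take $y_0,v$ from Lemma A.3. For $y=y_0+rv$, write $\kappa_r$, $g_r=\kappa_r^\top M^{-1}\kappa_r$ and $\sigma_r=H_0-g_r$. We show that a suitable large $r$ works.

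*Choice of a sequence.* Call a finite sum $\sum_jP_j(r)\zeta_j^r$, with polynomials $P_j$ and $|\zeta_j|=1$, an exponential polynomial. These functions form a ring. Each grows at most polynomially. A nonzero one does not tend to zero, since the coefficient of its highest power of $r$ has positive mean square.

For large $r$ and $y'\in R$, the difference $\|y_0+rv-y'\|-r$ is constant in $r$. By (3), each entry of each derivative of $q^{-r}\kappa_r$ at a fixed real point is an exponential polynomial in $r$. So are the coefficients of the principal parts of $q^{-2r}g_r$ at the real zeros of $\det M$. So is $q^{-r}\kappa_r(\omega_0)^\top w$, which is nonzero by Lemma A.3.

From this finite family, choose a maximal subfamily that contains the last function and has a nonzero product $\Pi$. Restrict $r$ to a sequence tending to infinity on which $|\Pi(r)|\ge c$. On this sequence, members of the subfamily have modulus between $r^{-C}$ and $r^C$. All other members vanish on it, by maximality.

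Thus, at each real zero $\nu$ of $\det M$, the principal part of $g_r$ either vanishes or has the form
$$\sum_{j=1}^nb_j(\omega-\nu)^{-j},\qquad|b_j|\le r^Cq^{2r},\quad|b_n|\ge r^{-C}q^{2r}, \tag{9}$$
where $n$ does not depend on $r$.

*Location of the zeros.* Fix $\eta\in(0,t/2)$ so small that $\det M$ has only real zeros in the strip $|\mathrm{Im}\,\omega|\le\eta$, and the discs of radius $\eta$ around them are disjoint. On the strip, $\kappa_r=\mathcal O(re^{-(t-\eta)r})$, and $|H_0|$ is bounded above and away from zero. Hence $g_r\to0$ uniformly on the strip outside the open discs. Inside each disc, the regular part of $g_r$ tends to zero by the maximum principle. So, for large $r$, zeros of $\sigma_r$ in the strip occur only in discs where (9) holds.

In such a disc, put $\delta=|b_n|^{1/n}$ and $\zeta=\delta/(\omega-\nu)$. Since $\delta$ is exponentially small, (9) equals $\pm\zeta^n$ plus lower powers whose coefficients tend to zero. At a zero of $\sigma_r$, therefore, $\zeta$ stays in a compact subset of $\mathbb C\setminus\{0\}$. On such sets,
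$$\sigma_r=H_0(\nu)\mp\zeta^n+o(1)$$
uniformly. By Hurwitz's theorem, there are exactly $n$ zeros in the disc. They are simple, they tend to $\nu$, and at each of them
$$(\omega-\nu)\,\sigma_r'(\omega)\to nH_0(\nu)>0. \tag{10}$$
In particular, $1/\sigma_r$ has boundedly many poles per period in the strip, and their residues tend to zero.

*The three properties.* On $I$, we have $g_r\ge(\kappa_r^\top w)^2/(w^\top Mw)$. This tends to infinity as $\omega\to\omega_0$, because $\kappa_r(\omega_0)^\top w\ne0$. At a fixed point of $I$, $\sigma_r>0$ for large $r$. Hence $\sigma_r$ has a real zero. Since $\sigma_r$ is even, its simple real zeros come in pairs with opposite slopes. This gives property 1.

By (10), each zero with positive slope equals a zero of $\det M$ plus a positive quantity that tends to zero. There are finitely many such limits modulo $2\pi$, so property 2 holds for large $r$.

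Finally, compute the mean of $f$ by moving the contour to $\mathrm{Im}\,\omega=\eta$. There, $f\to1/H_0$ uniformly, and the residues crossed tend to zero. The mean of $f$ therefore tends to the mean of $1/H_0$, which is $(1+q^2)/(1-q^2)>1$. ∎

**Lemma A.5.** *For $\sigma$ as in Lemma A.4, there are nonzero, real, exponentially decaying sequences $u,s$ with disjoint supports and $\hat s=\sigma\hat u$.*

*Proof.* Write $f(\omega)=\sum_jf_je^{-\mathrm ij\omega}$. The coefficients are real, even and exponentially decaying, and $f_0\ge1$. For $X\in\mathbb C^p$, with Euclidean norm $|X|$, define
$$W_j(X)=\sum_lX_le^{\mathrm ij\omega_l},\qquad Y_j=(2\rho_le^{-\mathrm ij\omega_l})_{l=1}^p,\qquad\|X\|_\rho^2=\sum_l\frac{|X_l|^2}{\rho_l}.$$

*Step 1: a well-placed source reduces the amplitude.* By property 2, both $W_j^2$ and $W_j^4$ have mean zero over $j$. The mean square of $\mathrm{Im}(W_j^2)$ is thus half the mean of $|W_j|^4$, and so is at least $|X|^4/2$. Since $|W_j|^2\le p|X|^2$, the negative part of $\mathrm{Im}(W_j^2)$ has mean at least $|X|^2/(4p)$.

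The averages of $\mathrm{Im}(W_j^2)$ and of its square converge uniformly over unit vectors $X$ and over the position of the averaging window. Hence there is $L_0$ such that, for every $X$, any $L_0$ consecutive integers contain a $j$ with $\mathrm{Im}(W_j^2)\le-|X|^2/(5p)$. For this $j$ and $\tau=\mathrm{Im}\,W_j/f_0$, property 1 gives
$$\|X+\tau Y_j\|_\rho^2-\|X\|_\rho^2=4\tau\,\mathrm{Re}\,W_j+4\tau^2\sum_l\rho_l\le-\frac{|X|^2}{5pf_0}.$$
So there is a fixed $\theta<1$ with
$$\|X+f_0^{-1}(\mathrm{Im}\,W_j(X))\,Y_j\|_\rho\le\theta\|X\|_\rho. \tag{11}$$

*Step 2: the equations to solve.* We seek an even sequence $s$ with real values $\tau_a$ at positions $\pm j_a$, where $0<j_1<j_2<\cdots$, and zero elsewhere. Let $X^0=(\mathrm i,\dots,\mathrm i)$. Suppose that $s$ decays exponentially and
$$X^0+\sum_{a\ge1}\tau_aY_{j_a}=0. \tag{12}$$
Then $s\ne0$, and the real part of (12) gives $\hat s(\pm\omega_l)=0$. Hence $\hat u=\hat s/\sigma$ is analytic near the real line. So $u$ is nonzero, real, even and exponentially decaying.

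Just below the real line, $\cot(\omega/2)=\mathrm i(1+2\sum_{n\ge1}e^{-\mathrm in\omega})$. Substituting this into the definition of $f$ gives
$$u_j=\sum_{j'}f_{j-j'}s_{j'}-\sum_{j'<j}s_{j'}\,\mathrm{Im}\,W_j(Y_{j'}).$$
The conjugate of (12) gives $\sum_{j'<0}s_{j'}Y_{j'}=X^0$. Therefore $u$ vanishes on the support of $s$ if, for every $a$,
$$\sum_b(f_{j_a-j_b}+f_{j_a+j_b})\tau_b-\sum_{b<a}\tau_b\,\mathrm{Im}\,W_{j_a}(Y_{j_b})=\mathrm{Im}\,W_{j_a}(X^0). \tag{13}$$

*Step 3: choosing the positions.* Set $j_0=0$, and keep all gaps $j_a-j_{a-1}$ in $[L_1,L_1+L_0)$ for a large integer $L_1$. The first $n$ equations of (13), in the first $n$ unknowns, have matrix $f_0I-T+E$. Here $T$ is strictly lower triangular, with entries of modulus at most $2\sum_l\rho_l\le1/10$. Also, $|E_{ab}|\le\gamma4^{-|a-b|}$, where $\gamma\to0$ as $L_1\to\infty$.

In the norm $\|\tau\|_*=\max_a2^{n-a}|\tau_a|$, the matrices $T$ and $E$ have operator norms at most $1/10$ and $3\gamma$. For small $\gamma$, the inverse of $f_0I-T+E$ thus has norm at most $2$. Let $\tau^n$ solve the truncated system, and put
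$$X^n=X^0+\sum_{a\le n}\tau^n_aY_{j_a},\qquad x_n=\|X^n\|_\rho,\qquad z_n=\sum_{a\le n}4^{a-n}|\tau^n_a|.$$
Recursively, choose $j_n$ in its window so that (11) holds for $X=X^{n-1}$.

Let $e_n$ be the last coordinate vector. The increment $\delta^n=\tau^n-(\tau^{n-1},0)$ satisfies $(f_0I-T+E)\delta^n=\chi_ne_n$, where
$$\chi_n=\mathrm{Im}\,W_{j_n}(X^{n-1})-\sum_{b<n}E_{nb}\tau_b^{n-1}.$$
The last sum has modulus at most $\gamma z_{n-1}$. Since $Te_n=0$, we also have $\|\delta^n-\chi_ne_n/f_0\|_*\le6\gamma|\chi_n|$. Combining these facts with (11) and $\|\cdot\|_1\le2\|\cdot\|_*$ yields
$$x_n\le\theta x_{n-1}+C\gamma(x_{n-1}+z_{n-1}),\qquad z_n\le Cx_{n-1}+(\tfrac14+C\gamma)z_{n-1},$$
with $C$ independent of $n$ and $\gamma$.

At $\gamma=0$, this recursion has spectral radius $\max\{\theta,1/4\}<1$. Fix $L_1$ so large that the spectral radius remains below one. Then $x_n$, $z_n$ and $\chi_n$ decay geometrically.

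Since $|\delta_a^n|\le2^{a-n+1}|\chi_n|$, the vectors $\tau^n$ converge in $\ell_1$ to a geometrically decaying sequence $\tau$. The limit satisfies (13), and it satisfies (12) because $x_n\to0$. The gaps are bounded, so $s$ decays exponentially. ∎
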